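\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\oW}{\overline{W}}

\title{\textbf{Estimation and testing beyond the classical breakdown bound based on R\'enyi's pseudodistances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiple linear regression model with $n$ observations and $p$ coefficients, no equivariant estimator resists more than about $(n-p)/2$ arbitrarily placed outliers. We study the contamination model used for independent but not identically distributed observations. Each response is replaced, independently with probability $\eps$, by a value that may depend on the whole design and on the true parameter. We prove that for almost every fixed design the best breakdown point in this model is asymptotically $\min\{1/2,1-p/n\}$. It therefore remains one half up to $p=n/2$, and is twice the classical bound afterwards. It is attained, with unknown scale, by the minimum R\'enyi pseudodistance estimator once degenerate fits are excluded. For Gaussian designs with $p/n\to\delta>1/2$, both its error and the minimax error are $\exp\{\Theta(1/\Delta)\}$ at distance $\Delta$ from the threshold. Finally, we construct a test that keeps its level and power whenever $\eps<1/2$ and $\eps^2/(1-\eps)<1-\delta$. This includes contamination levels at which every estimator breaks down.
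\end{abstract}

\section{Introduction}

Minimum divergence estimators are used because they resist outliers at a small cost in efficiency. Two families need no smoothing of the data: the density power divergences of Basu et al.\ \cite{BHHJ} and the R\'enyi's pseudodistances (RP). For the latter see Jones et al.\ \cite{Jones}, Fujisawa and Eguchi \cite{FE} and Broniatowski et al.\ \cite{BTV}. Ghosh and Basu \cite{GB} extended the first family to independent but not identically distributed observations (i.n.i.d.o.), and Castilla, Jaenada and Pardo \cite{CJP} extended the second. The main application in \cite{CJP} is the multiple linear regression model (MLRM) with fixed design, where contamination in all directions means that the responses are independent with
\begin{equation}\label{model}
Y_i\sim(1-\eps)\,\mathcal N(\bx_i^T\bb,\sigma^2)+\eps\,Q_i,\qquad i=1,\dots,n,\quad \bb\in\R^p .
\end{equation}
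The influence functions obtained there describe an infinitesimal $\eps$. They do not say how large $\eps$ may be, either for the minimum RP estimator or for any other procedure.

The usual answer is the bound $(\lfloor (n-p)/2\rfloor+1)/n$ on the breakdown point of regression equivariant estimators, attained by least trimmed squares (Rousseeuw and Leroy \cite{RL}). It concerns outliers whose positions and values are chosen together. In (\ref{model}) the values are arbitrary, but their distributions are fixed before the positions are drawn.

Results for independent contamination cover either small $\eps$ and $p/n$, or outliers unrelated to the design. Diakonikolas et al.\ \cite{DGKPX} found the minimax rate for Gaussian covariates, with $Q_i$ depending on $\bx_i$, when $\eps+\sqrt{p/n}$ is below a small constant. Chen et al.\ \cite{CKMY} treat arbitrary designs and $\eps$ close to $1/2$, with error bounds involving $\|\bb\|$. For $p/n\to\delta>0$ and identically distributed errors independent of a Gaussian design, Donoho and Montanari \cite{DM} determined where Huber's estimator breaks down; at $\delta=1/2$ this happens at $\eps\approx0.19$. In the equivalent language of compressed sensing, Wu and Verd\'u \cite{WV} obtained the threshold $1-\delta$ for the Bayes estimator when that common error distribution is known.

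This paper determines the threshold for model (\ref{model}) with no restriction on the $Q_i$. For almost every design it is
\[
\min\{1/2,\;1-\delta\},
\]
no design does better, and the minimum RP estimator attains it. We also show that testing remains possible well after estimation has become impossible. Table \ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{Contamination tolerated when $p/n\to\delta$.}\label{tab}
\begin{tabular}{lccccc}
\hline
$\delta$ & 0.25 & 0.5 & 0.75 & 0.9 & 0.99\\ \hline
Classical bound $(1-\delta)/2$ & 0.375 & 0.25 & 0.125 & 0.05 & 0.005\\
Estimation under (\ref{model}), exact value & 0.5 & 0.5 & 0.25 & 0.1 & 0.01\\
Testing under (\ref{model}), at least & 0.5 & 0.5 & 0.390 & 0.270 & 0.095\\ \hline
\end{tabular}
\end{table}

The proofs borrow a point of view from coding theory. Generic linear codes can be list decoded up to capacity (Brakensiek et al.\ \cite{BGM}). List decoding helps against random errors (Pernice et al.\ \cite{PSW}), and an adversary with limited knowledge is weaker than an omniscient one (Langberg \cite{Langberg}). Those results concern exact agreement over finite alphabets; real list problems were studied by Abo Khamis et al.\ \cite{AGNR}. Here we need lists that are stable under noise, uniformly over outliers of any magnitude, and an estimator that selects correctly without knowing $\sigma$.

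Section \ref{sec:est} defines the estimator, and Section \ref{sec:rob} bounds its error under deterministic conditions on the design. These conditions are verified in Section \ref{sec:des}. Section \ref{sec:opt} contains the lower bounds and the main result, Theorem \ref{th:main}. Tests are studied in Section \ref{sec:test}, and the proofs are collected in the Appendix.

\section{The minimum RP estimator under contamination in all directions}\label{sec:est}

Let $\X$ be the $n\times p$ design matrix, of rank $p$, with rows $\bx_i^T$ and column space $\V$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\bmu\|_n=\|\bmu\|/\sqrt n$ for $\bmu\in\R^n$.

\begin{definition}
The maximum error of an estimator $\widetilde\bb$ at level $\eps$ is
\[
\mathcal E(\widetilde\bb,\eps)=\inf\Big\{b:\ \sup_{\bb,\sigma,Q_1,\dots,Q_n}P\big(\|\X(\widetilde\bb-\bb)\|_n>b\sigma\big)\le\tfrac14\Big\},
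\]
where the probability refers to (\ref{model}) and $\X$ is fixed. The optimal breakdown point $\eps^*(\X)$ is the supremum of those $\eps$ for which some estimator has finite maximum error.
\end{definition}

For $\alpha>0$ put $a=\alpha/(1+\alpha)$ and $s=\sigma/\sqrt\alpha$. Up to a constant factor, the RP objective function of \cite{CJP} is $s^{-a}W(\X\bb,s)$, where
\[
W(\bmu,s)=\frac1n\sum_{i=1}^n w\Big(\frac{Y_i-\mu_i}{s}\Big),\qquad w(u)=e^{-u^2/2}.
\]
This objective is unbounded: fit one observation exactly and let $s\to0$. Degenerate optima of this kind are discussed by Kuchibhotla et al.\ \cite{KMB}. We exclude them by requiring a minimum average weight, in the manner of the constrained M-estimators of Mendes and Tyler \cite{MT}.

\begin{definition}
For $\tau\in(0,1)$, the minimum RP estimator is
\begin{equation}\label{est}
(\widehat\bb_\alpha,\widehat s\,)\in\arg\max\big\{s^{-a}W(\X\bb,s):\ W(\X\bb,s)\ge\tau\big\},\qquad \widehat\sigma_\alpha=\sqrt\alpha\,\widehat s .
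\end{equation}
It is defined arbitrarily if the maximum is not attained.
\end{definition}

Problem (\ref{est}) is regression, affine and scale equivariant.

\section{Robustness of the minimum RP estimator}\label{sec:rob}

For $q\in(0,1)$, $s>0$ and $\by,\by'\in\R^n$, let
\[
\F_q(\by,\by';s)=\big\{\bmu\in\V:\ \min\{|y_i-\mu_i|,|y_i'-\mu_i|\}\le s\text{ for at least $qn$ indices } i\big\},
\]
and let $\F_q(\by;s)=\F_q(\by,\by;s)$ be the set of fits that explain a fraction $q$ of $\by$. We consider the following conditions, with constants $K,R\ge1$ and balls taken in the norm $\|\cdot\|_n$.

\begin{description}
\item[D1.] Every $\bmu\in\F_q(\bz;1)$ satisfies $\|\bmu\|_n\le R$.
\item[D2.] For every $\by$, the set $\F_q(\by;1)$ is covered by $K$ balls of radius $R$.
\item[D3.] For every $\by,\by'$, the set $\F_q(\by,\by';1)$ is covered by $K$ balls of radius $R$.
\end{description}

By scaling, they hold at tolerance $s$ with radius $Rs$. Condition D3 implies D2 and is needed only for testing. Given a margin $\eta\in(0,1/2]$, we use throughout the constants
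\begin{equation}\label{const}
\kappa=\eta^2/4,\qquad A=R\kappa^{-5},\qquad g=(1-2\eps)(1-q).
\end{equation}

\begin{theorem}\label{th:rp}
Assume D1, D2 and
\[
\max\{q,\eps\}+\eta\le\tau\le1-\eps-\eta,\qquad 0<a\le\frac{g}{3\log A}.
\]
There are $c,C>0$, depending only on $\eta$, such that the following holds under (\ref{model}) for all $\bb,\sigma,Q_1,\dots,Q_n$. With probability at least $1-CKe^{-cn}$, the maximum in (\ref{est}) is attained and every maximizer satisfies
\[
\|\X(\widehat\bb_\alpha-\bb)\|_n\le\Gamma\sigma,\qquad \frac{\sigma}{\kappa A}\le\widehat s\le\frac{\tau^{-1/a}\sigma}{\kappa},\qquad\text{where }\Gamma=RA\tau^{-1/a}.
\]
If also $a\le\eta/(4\log A)$, then on the same event the constraint is inactive, so that $(\widehat\bb_\alpha,\widehat\sigma_\alpha)$ solves the estimating equations of \cite{CJP}.
\end{theorem}

The proof uses the joint estimation of the scale in an essential way. Because of the factor $s^{-a}$, multiplying $\widehat s$ by $A$ cannot raise the best average weight by more than a factor $A^a$. Thus $\widehat\bb_\alpha$ is nearly optimal also at a much coarser scale. At that scale D2 leaves essentially $K$ competitors, and those far from the truth are outvoted.

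The same tuning gives the usual rate when the actual contamination and $p/n$ are small.

\begin{corollary}\label{cor:rate}
Let the assumptions of Theorem \ref{th:rp} hold with $\eps,q,\eta,\tau,\alpha,K,R$ not depending on $n$. If the data follow (\ref{model}) at a level $\eps_n\le\eps$, then $\|\X(\widehat\bb_\alpha-\bb)\|_n=O_P\big(\sigma(\eps_n+\sqrt{p/n})\big)$.
\end{corollary}

\section{Designs satisfying the conditions}\label{sec:des}

There is always a non-zero $\bmu\in\V$ vanishing at $p-1$ given indices, so D1 requires $qn>p-1$. For typical designs, slightly more is enough for all three conditions.

\begin{theorem}\label{th:des}
Let $\gamma\in(0,1)$ and $n\ge n_0(\gamma)$.
\begin{enumerate}
\item[(a)] Let $q\ge p/n+\gamma$ and $M\ge1$. Suppose that the rows of $\X$ are independent and that $O^T\bx_i$ has a density bounded by $M^k$, for every $k\le p$ and every $p\times k$ matrix $O$ with orthonormal columns. Then, outside an event of probability at most $3e^{-n}$, the inequality $\|\X\|\le M\sqrt n$ implies D1--D3 with
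\[
K=K(\gamma,M),\qquad R=(63M)^{9/\gamma}.
\]
\item[(b)] Let $q\ge p/n+\gamma$. Lebesgue almost every design satisfies D1--D3 with $K=K(\gamma)$ and some finite $R$. So does almost every design whose first column is an intercept.
\item[(c)] Let $q^2\ge p/n+\gamma$. Every design in general position (any $p$ rows linearly independent) satisfies D1 and D2 with $K=\lceil1/\gamma\rceil$ and some finite $R$.
\end{enumerate}
\end{theorem}

We call $\X=\X_0+\mathbb G$ a \emph{smoothed design} if $\X_0$ is deterministic, $\|\X_0\|\le M_0\sqrt n$ for a constant $M_0$, and $\mathbb G$ has independent standard normal entries. The Gaussian design is the case $\X_0=0$. Part (a) applies with $M=M_0+3$, because $P(\|\mathbb G\|>3\sqrt n)\le e^{-n/2}$. Part (c) is the counting argument of Johnson \cite{Johnson}.

\section{The optimal breakdown point}\label{sec:opt}

\begin{theorem}\label{th:conv}
For every design, every estimator $\widetilde\bb$ and every $b<\infty$, even with $\sigma=1$ known,
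\[
\sup_{\bb,Q_1,\dots,Q_n}P\big(\|\X(\widetilde\bb-\bb)\|_n>b\big)\ge P\big(\mathrm{Bin}(n,1-\eps)<p\big).
\]
If $\eps\ge1/2$, the supremum is also at least $1/2$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $p/n\to\delta\in[0,1)$ and $\eps_\delta=\min\{1/2,1-\delta\}$.
\begin{enumerate}
\item[(a)] Every sequence of designs satisfies $\limsup\eps^*(\X)\le\eps_\delta$.
\item[(b)] If each design avoids a certain Lebesgue null set, then $\eps^*(\X)\to\eps_\delta$. For each $\eps<\eps_\delta$ and all large $n$, the minimum RP estimator has finite maximum error for suitable $\tau$ and $\alpha=\alpha(\X)$.
\item[(c)] For smoothed designs and $\eps<\eps_\delta$, there is a $\tau$ such that, for every sufficiently small fixed $\alpha>0$, $\mathcal E(\widehat\bb_\alpha,\eps)$ is bounded by a constant not depending on $n$, with probability tending to one over the design.
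\item[(d)] Every sequence of designs in general position satisfies $\liminf\eps^*(\X)\ge\min\{1/2,1-\sqrt\delta\}$, again through the minimum RP estimator.
\end{enumerate}
\end{theorem}

The bound in (d) exceeds $(1-\delta)/2$ for all $\delta\in(0,1)$, and it is exact for $\delta\le1/4$.

\begin{remark}
The gain requires that the outlying values be chosen without knowledge of the positions. Let $(1-\delta)/2<\eps\le1/2$, and draw disjoint sets $E,E'$, each containing the indices independently with probability $\eps$. With probability tending to one, $E\cup E'$ supports an arbitrarily large $\bmu\in\V$. Adding $\bmu$ on $E$, or subtracting it on $E'$, gives two samples that differ by $\bmu$. An equivariant estimator fails on one of them.
\end{remark}

Near the threshold the error is necessarily large, and the minimum RP estimator has the right exponential order.

\begin{theorem}\label{th:blow}
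Let the design be Gaussian and $p/n\to\delta\in(1/2,1)$. There are $c,C,\Delta_0>0$, depending only on $\delta$, with the following property. For each fixed $\Delta\in(0,\Delta_0)$ and $\eps=1-\delta-\Delta$, there are $\tau$ and $\alpha$ such that, with probability tending to one over the design,
\[
e^{c/\Delta}\le\inf_{\widetilde\bb}\mathcal E(\widetilde\bb,\eps)\le\mathcal E(\widehat\bb_\alpha,\eps)\le e^{C/\Delta}.
\]
\end{theorem}

By comparison, least squares on the uncontaminated observations has error of order $\Delta^{-1/2}$. Our lower bound is an information argument of the type used for support recovery by Reeves and Gastpar \cite{RG}.

\section{Tests under contamination in all directions}\label{sec:test}

\subsection{Wald-type tests}

Consider $H_0:\bb\in\mathcal B_0$, with $\sigma$ unknown, and the statistic
\[
T_n=\inf_{\bb'\in\mathcal B_0}\|\X(\widehat\bb_\alpha-\bb')\|_n/\,\widehat s .
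\]
For a linear hypothesis on $\bb$, $nT_n^2$ is the Wald-type statistic of \cite{CJP} up to a factor depending on $\alpha$. The bounds of Theorem \ref{th:rp} immediately give a valid critical value.

\begin{corollary}
Under the assumptions of Theorem \ref{th:rp}, the test that rejects when $T_n>\kappa A\Gamma$ has level at most $CKe^{-cn}$. Its power is at least $1-CKe^{-cn}$ whenever $\inf_{\bb'\in\mathcal B_0}\|\X(\bb-\bb')\|_n>\Gamma(1+A\tau^{-1/a})\sigma$.
\end{corollary}

This approach stops at $\eps_\delta$. If $\eps>1-\delta$, Theorem \ref{th:conv} shows that rejecting $\bb^0$ when $\|\X(\widetilde\bb-\bb^0)\|_n>b_n\sigma$ has worst-case level, over $\bb^0$ and the $Q_i$, tending to one. This is so for every estimator and all finite critical values $b_n$.

\subsection{A test beyond the estimation threshold}

Let now $H_0:\bb=\bb^0$, and suppose that a bound $\sigma\le\sigma_0$ is given. After subtracting $\X\bb^0$ from $\bY$ we may take $\bb^0=\bz$. Put
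\[
J=\lceil2/\kappa\rceil,\qquad s_j=A^j\sigma_0,\qquad t_j=\kappa^3s_{j+1},\qquad t_j'=\kappa s_{j+1}.
\]

\begin{definition}\label{def:test}
The restricted RP test rejects $H_0$ if, for some $j\in\{1,\dots,J\}$, one of the following holds:
\begin{align}
&W(\bz,t_j')<1-\eps-2\kappa,\label{T1}\\
&W(\bmu,t_j)>W(\bz,t_j')+5\kappa\quad\text{for some }\bmu\in\F_{q+\eta/2}(\bY,\bz;s_j).\label{T2}
\end{align}
\end{definition}

\begin{theorem}\label{th:test}
Assume D1, D3 and
\[
\eps\le\frac12-\eta,\qquad \frac{\eps^2}{1-\eps}\le1-q-2\eta .
\]
There are $c,C>0$, depending only on $\eta$, such that, uniformly in $\sigma\le\sigma_0$ and in the $Q_i$, the restricted RP test has level at most $CKe^{-cn}$. Its power is at least $1-CKe^{-cn}$ whenever $\|\X(\bb-\bb^0)\|_n>RA^{J+1}\sigma_0$.
\end{theorem}

By Theorem \ref{th:des}, for almost every design the test works at every fixed level
\[
\eps<\min\Big\{\frac12,\ \frac{\sqrt{(1-\delta)^2+4(1-\delta)}-(1-\delta)}2\Big\},
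\]
and for smoothed designs the required separation does not depend on $n$. For $\delta>1/2$ this bound is strictly larger than $\eps_\delta$, and it behaves like $\sqrt{1-\delta}$ as $\delta\to1$.

The reason is that the null hypothesis supplies a second candidate for each fitted value. If the true fit differs from the null fit at many indices, (\ref{T1}) detects it. Otherwise only the outliers at those few indices conceal the true fit, and (\ref{T2}) detects it.

\section{Concluding remarks}

Under contamination in all directions, the optimal breakdown point of the MLRM is asymptotically $\min\{1/2,1-p/n\}$ for almost every design, and the minimum RP estimator with a small tuning parameter attains it. The results concern what is statistically possible. The constants are large, and we give no efficient algorithm for the global maximum in (\ref{est}) or for the test.

Two questions remain open. We do not know whether every design in general position reaches $\eps_\delta$ when $\delta>1/4$. The range of Theorem \ref{th:test} is optimal for $\delta\le1/2$, since at $\eps=1/2$ the null and any alternative can generate the same distribution, but we have no matching bound for $\delta>1/2$.

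\appendix
\section{Proof of Results}

\subsection{Two auxiliary lemmas}

The function $w$ is $1$-Lipschitz and satisfies $1-u^2/2\le w(u)\le\min\{1,1/|u|\}$. For $\xi\sim\mathcal N(0,1)$,
\begin{equation}\label{gauss}
E\,w\Big(\frac{\sigma\xi-m}{t}\Big)=\frac{t}{\sqrt{t^2+\sigma^2}}\,w\Big(\frac m{\sqrt{t^2+\sigma^2}}\Big).
\end{equation}
Hence, under (\ref{model}),
\begin{align}
E\,w\big((Y_i-m)/t\big)&\le\eps+t/\max\{\sigma,|m-\bx_i^T\bb|\},\label{far}\\
E\,w\big((Y_i-\bx_i^T\bb)/t\big)&\ge1-\eps-\kappa\qquad\text{if }t\ge\sigma/\kappa.\label{near}
\end{align}
Write $\oW(\bmu,t)=E\,W(\bmu,t)$ for non-random $(\bmu,t)$. Both $W$ and $\oW$ are continuous and non-decreasing in $t$. By Hoeffding's inequality, an average of $n$ independent variables in $[0,1]$ is within $\kappa$ of its mean with probability at least $1-2e^{-2\kappa^2n}$.

\begin{lemma}\label{lem:ulln}
Fix $s>0$ and let $t=R\kappa^{-2}s$. Under D2, with probability at least $1-CKe^{-cn}$,
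\[
W(\bmu,t)\le\oW(\bmu,t)+2\kappa\qquad\text{for all }\bmu\in\F_{q+\eta/2}(\bY;s),
\]
where $c,C$ depend only on $\eta$. Under D3 the same holds for $\F_{q+\eta/2}(\bY,\bz;s)$.
\end{lemma}

\noindent\emph{Proof.} Let $b=\lceil4/\eta\rceil\le5/\eta$, so that $2\kappa\sqrt b\le1$. By enlarging $C$ we may assume $n\ge b$. Split the indices into $b$ blocks with sizes between $n/(2b)$ and $2n/b\le\eta n/2$. For a block $I$, let $\bY^I$ be $\bY$ with the entries in $I$ set to zero. Then
\[
\F_{q+\eta/2}(\bY;s)\subset\F_q(\bY^I;s).
\]
Conditionally on $\bY^I$, the set on the right is fixed and is covered by $K$ balls of radius $Rs$. Let
\[
Z_I(\bmu)=\sum_{i\in I}\big[w((Y_i-\mu_i)/t)-E\,w((Y_i-\mu_i)/t)\big].
\]
The responses in $I$ are independent of $\bY^I$. So $Z_I\le\kappa|I|$ at all $K$ centres, except with conditional probability at most $Ke^{-\kappa^2n/b}$. If $\|\bmu-\bmu'\|_n\le Rs$, then
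\[
|Z_I(\bmu)-Z_I(\bmu')|\le\frac2t\sum_{i\in I}|\mu_i-\mu_i'|\le2\kappa^2\sqrt{n|I|}.
\]
Thus, with probability at least $1-bKe^{-\kappa^2n/b}$, every $\bmu\in\F_{q+\eta/2}(\bY;s)$ satisfies
\[
\sum_IZ_I(\bmu)\le\kappa n+2\kappa^2\sqrt b\,n\le2\kappa n .
\]
Under D3, use $\F_q(\bY^I,\bz;s)$ instead. \hfill$\square$

\begin{lemma}\label{lem:pop}
Let $\bb=\bz$ and $t'=t/\kappa^2\ge\sigma/\kappa$. For $\bmu\in\R^n$, let $d$ be the fraction of indices with $|\mu_i|>t/\kappa$. Then
\[
\oW(\bmu,t)\le\oW(\bz,t')+2\kappa-(1-2\eps)d .
\]
\end{lemma}

\noindent\emph{Proof.} If $|\mu_i|>t/\kappa$, then (\ref{far}) and (\ref{near}) give
\[
E\,w((Y_i-\mu_i)/t)\le\eps+\kappa\le E\,w(Y_i/t')+2\kappa-(1-2\eps).
\]
If $|\mu_i|\le t/\kappa$, then $w((y-\mu_i)/t)\le w(y/t')+\kappa$ for every $y$. Indeed, either $|y-\mu_i|>t/\kappa$ and the left side is at most $\kappa$, or $|y|\le2t/\kappa$ and $w(y/t')\ge1-2\kappa^2\ge1-\kappa$. Now average over $i$. \hfill$\square$

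\subsection{Proof of Theorem \ref{th:rp}}

By equivariance, take $\bb=\bz$. The assumptions give $1-2\eps\ge2\eta$ and $1-q\ge2\eta$, so $g\ge16\kappa$. Call $(\bmu,s)\in\V\times(0,\infty)$ feasible if $W(\bmu,s)\ge\tau$. Since $w(1/\kappa)\le\kappa$ and $\tau-\kappa\ge q+\eta/2$, feasibility implies $\bmu\in\F_{q+\eta/2}(\bY;s/\kappa)$.

Let $s_-=\sigma/(\kappa A)$, $s_+=\tau^{-1/a}\sigma/\kappa$ and $G(s)=\oW(\bz,As)$. The function $G$ is continuous and non-decreasing, with values in $[0,1]$. So there is a non-random grid $s_-=u_0<\dots<u_\ell=s_+$ with $\ell\le1+1/\kappa$ and $G(u_j)-G(u_{j-1})\le\kappa$. Apply Hoeffding's inequality, and Lemma \ref{lem:ulln} at the scales $u_j/\kappa$. With probability at least $1-CKe^{-cn}$, for all $j$,
\begin{align}
W(\bz,Au_j)&\ge G(u_j)-\kappa,\label{ev1}\\
W(\bmu,\kappa^2Au_j)&\le\oW(\bmu,\kappa^2Au_j)+2\kappa\quad\text{whenever $(\bmu,u_j)$ is feasible.}\label{ev2}
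\end{align}
We work on this event.

\emph{The scale.} Suppose that $(\bmu,s)$ is feasible with $s\le s_-$. Then $(\bmu,u_0)$ is feasible too. As $\kappa^2Au_0=\kappa\sigma\ge u_0$, (\ref{ev2}) and (\ref{far}) yield $\tau\le W(\bmu,\kappa\sigma)\le\eps+3\kappa$, contradicting $\tau\ge\eps+\eta$. On the other hand, (\ref{ev1}) and (\ref{near}) give
\begin{equation}\label{feas}
W(\bz,\sigma/\kappa)\ge1-\eps-2\kappa\ge\tau+3\eta/4 .
\end{equation}
So $(\bz,\sigma/\kappa)$ is feasible, and its objective exceeds that of any pair with $s>s_+$. The feasible pairs with $s\in[s_-,s_+]$ form a closed set, bounded by D2. Hence the maximum is attained, and $\widehat s\in[s_-,s_+]$.

\emph{The fit.} Write $\widehat\bmu=\X\widehat\bb_\alpha$ and $\widehat W=W(\widehat\bmu,\widehat s\,)$. For every $\lambda\ge1$,
\begin{equation}\label{flat}
W(\bz,\lambda\widehat s\,)\le\lambda^a\widehat W .
\end{equation}
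This follows from optimality if $(\bz,\lambda\widehat s\,)$ is feasible, and from $\widehat W\ge\tau$ if it is not. Since $A^a\le e^{g/3}\le1+g/2$, we obtain $W(\bz,A\widehat s\,)\le\widehat W+g/2$.

Choose $j$ with $u_{j-1}\le\widehat s\le u_j$. Put $t=\kappa^2Au_j\ge\widehat s$, and let $d$ be the fraction of indices with $|\widehat\mu_i|>t/\kappa$. The pair $(\widehat\bmu,u_j)$ is feasible. Using (\ref{ev1}), (\ref{flat}), (\ref{ev2}) and Lemma \ref{lem:pop} in turn,
\begin{align*}
G(u_j)&\le W(\bz,A\widehat s\,)+2\kappa\le W(\widehat\bmu,t)+2\kappa+g/2\\
&\le\oW(\widehat\bmu,t)+4\kappa+g/2\le G(u_j)+6\kappa+g/2-(1-2\eps)d .
\end{align*}
Therefore $(1-2\eps)d\le g$, that is, $d\le1-q$. By D1, $\|\widehat\bmu\|_n\le Rt/\kappa\le R\kappa As_+=\Gamma\sigma$.

\emph{The constraint.} Comparison with $(\bz,\sigma/\kappa)$ and the bound $\widehat s\ge s_-$ give $\widehat W\ge A^{-a}W(\bz,\sigma/\kappa)$. If $a\log A\le\eta/4$, then $A^{-a}\ge1-\eta/4$, and (\ref{feas}) gives $\widehat W\ge\tau+\eta/2$. The maximizer is then an unconstrained local maximizer. \hfill$\square$

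\subsection{Proof of Corollary \ref{cor:rate}}

Take $\bb=\bz$ and $\sigma=1$, and let constants depend on the fixed parameters. On the event of Theorem \ref{th:rp} we have $\|\widehat\bmu\|_n\le\Gamma$, $\widehat s\in[s_-,s_+]$ and, by (\ref{flat}), $W(\widehat\bmu,\widehat s\,)\ge W(\bz,\widehat s\,)$.

By D1, more than $(1-q)n$ coordinates of any non-zero $\bmu\in\V$ exceed $\|\bmu\|_n/(2R)$ in absolute value. So (\ref{gauss}) gives, for $\|\bmu\|_n\le\Gamma$ and $s\in[s_-,s_+]$,
\[
\oW(\bmu,s)-\oW(\bz,s)\le-\frac cn\sum_i\min\{\mu_i^2,1\}+C\eps_n\|\bmu\|_n\le-c'\|\bmu\|_n^2+C\eps_n\|\bmu\|_n .
\]
The derivatives of $w((y-m)/s)-w(y/s)$ in $m$ and $s$ are bounded by $C$ and $C|m|$, respectively. On $\|\bmu\|_n\le r$, the centred version of $W(\bmu,s)-W(\bz,s)$ is thus sub-Gaussian for the metric $Cn^{-1/2}(\|\bmu-\bmu'\|_n+r|s-s'|)$, and it vanishes at $\bmu=\bz$. Dudley's entropy bound in dimension $p+1$ shows that its expected supremum is at most $Cr\sqrt{p/n}$.

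Apply Markov's inequality on the dyadic shells beyond the radius $C_1(\eps_n+\sqrt{p/n})$. For large $C_1$, the probability that $\widehat\bmu$ lies in one of them is $O(1/C_1)+o(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:des}}

For $V\in\R^{p\times L}$ write $\Phi(V)=\det(I+V^TV)$. Call orthogonal projections $P_1,\dots,P_n$ of $\R^L$ \emph{balanced} if $\sum_iP_i\succeq(p+\gamma n/2)I$, and associate with them the quadratic form
\[
\Psi(V)=\sum_{i=1}^n\|P_iV^T\bx_i\|^2 .
\]
Let $\rho=3(63M)^{8/\gamma}$. The first lemma treats configurations of all magnitudes at once.

\begin{lemma}\label{lem:vol}
Under the assumptions of part (a), fix balanced projections with $L\le\gamma n/4$. Then $\Psi$ is almost surely positive definite, and
\[
P\big(\|\X\|\le M\sqrt n,\text{ and some $V$ has }\Psi(V)\le2nL,\ \Phi(V)\ge\rho^{2L}\big)\le(9e)^{-nL}.
\]
\end{lemma}

\noindent\emph{Proof.} Let $B\in\R^{p\times L}$ have singular values $b_j$. Project $\bx_i$ on the left singular vectors with $b_j\ge1$. The density bound gives
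\[
E\,e^{-\|B^T\bx_i\|^2/2}\le\prod_{b_j\ge1}\frac{M\sqrt{2\pi}}{b_j}\le(4M)^L\Phi(B)^{-1/2}.
\]
Next, take an orthonormal basis $(v_j)$ of the range of $P_i$ that diagonalizes $P_iV^TVP_i$. Jensen's inequality gives
\[
\log\Phi(VP_i)=\sum_j\log(1+v_j^TV^TVv_j)\ge\operatorname{tr}\big(P_i\log(I+V^TV)\big).
\]
By balance and the independence of the rows,
\begin{equation}\label{lap}
E\,e^{-\Psi(V)/2}\le(4M)^{nL}\Phi(V)^{-(p+\gamma n/2)/2}.
\end{equation}

Let $\mathcal I(L,\lambda)=\int_{\R^{p\times L}}\Phi(V)^{-\lambda/2}dV$, and let $\omega$ be the volume of the unit ball of $\R^p$. Write $V=(V',v)$ and substitute $v=(I+V'V'^T)^{1/2}z$. Then $\Phi(V)=\Phi(V')(1+\|z\|^2)$ and $dv=\Phi(V')^{1/2}dz$, so
\[
\mathcal I(L,\lambda)=\mathcal I(L-1,\lambda-1)\int_{\R^p}(1+\|z\|^2)^{-\lambda/2}dz .
\]
For $\lambda\ge p+1$ the last integral is at most $\omega(1+p\int_1^\infty u^{-2}du)\le2^n\omega$. Hence $\mathcal I(L,\lambda)\le(2^n\omega)^L$ for $\lambda\ge p+L$. Together with (\ref{lap}), this shows that
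\[
Z=\int e^{-\Psi(V)/2}\Phi(V)^{\gamma n/8}\,dV\qquad\text{satisfies}\qquad EZ\le(8M)^{nL}\omega^L .
\]
In particular $Z<\infty$ almost surely. Since $\Phi\ge1$, this forces $\Psi$ to be positive definite.

Suppose now that the event in the statement occurs, with the matrix $V_0$. Let $V=V_0+U$, where each column of $U$ has norm at most $1/M$. These $V$ fill a volume of at least $\omega^LM^{-nL}$. We have $\Psi(U)\le nL$, and so $\Psi(V)\le6nL$. Also $V_0^TV_0\preceq2V^TV+2U^TU$, and $\det(I+F+F')\le\det(I+F)\det(I+F')$ for positive semidefinite $F,F'$. Since $\operatorname{tr}(U^TU)\le L$, it follows that
\[
\rho^{2L}\le\Phi(V_0)\le2^L\Phi(V)\det(I+2U^TU)\le6^L\Phi(V).
\]
Thus $Z\ge\omega^L\big[M^{-1}e^{-3}(\rho^2/6)^{\gamma/8}\big]^{nL}\ge\omega^L(63^2e^{-3}M)^{nL}$. Markov's inequality finishes the proof, because $63^2>72e^4$. \hfill$\square$

\medskip
The second lemma extracts balanced projections from any long list of fits. Let $m=\lceil qn\rceil$. A \emph{slot} is a pair $u=(i,1)$ or $(i,2)$, and a \emph{pattern} is a set of $m$ slots with at most one for each $i$. There are at most $3^n$ patterns.

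Given patterns $S_0,\dots,S_L$, let $e_u=\{k:u\in S_k\}$ and $\mathcal H=\{v\in\R^{L+1}:\sum_kv_k=0\}$. We identify $\mathcal H$ with $\R^L$ by a fixed isometry. Let $P_u$ be the orthogonal projection onto the vectors of $\mathcal H$ supported on $e_u$. The sets $e_{(i,1)}$ and $e_{(i,2)}$ are disjoint, so $P_i=P_{(i,1)}+P_{(i,2)}$ is an orthogonal projection. We call the family of patterns balanced if these $P_i$ are balanced.

\begin{lemma}\label{lem:peel}
Let $r=\lceil6/\gamma\rceil$ and $N=2r^2+1$. Suppose that the pairwise intersection sizes of $N$ patterns, not necessarily distinct, lie in an interval $[c_0,c_0+n/N]$ with $c_0\ge0$. Then some subfamily with at least two members is balanced.
\end{lemma}

\noindent\emph{Proof.} Call a slot light if it belongs to at most $r$ of the current patterns. As long as some pattern contains more than $n/r$ light slots, delete it and charge those slots. Each of the $2n$ slots is charged at most $r$ times, so there are fewer than $2r^2$ deletions. At least two patterns remain.

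For the remaining family and a unit vector $v\in\mathcal H$, put $z_u=\sum_{k\in e_u}v_k$. Since $\sum_kv_k=0$,
\[
\sum_uz_u^2=\sum_{k,l}v_kv_l\big(|S_k\cap S_l|-c_0\big)\le n+\frac nN\Big(\sum_k|v_k|\Big)^2\le2n .
\]
Moreover,
\[
\sum_i\|P_iv\|^2=m-\sum_{u:\,e_u\ne\emptyset}z_u^2/|e_u| .
\]
The slots that are not light contribute at most $2n/r$ to the last sum. A light slot contributes at most $\sum_{k\in e_u}v_k^2$, and each pattern has at most $n/r$ light slots, so together they contribute at most $n/r$. Hence $\sum_i\|P_iv\|^2\ge m-3n/r\ge p+\gamma n/2$. \hfill$\square$

\medskip
\emph{Part (a).} Let $n\ge4N/\gamma$. Apply Lemma \ref{lem:vol} to all balanced families of $L+1$ patterns with $1\le L<N$; for each $L$ there are at most $9^{nL}$. Apply it also with $L=1$ and $P_i=\mathbf 1\{i\in S\}$, for all sets $S$ of $m$ indices. The exceptional events have total probability at most $\sum_{L\ge1}e^{-nL}+e^{-n}\le3e^{-n}$. Assume that none occurs and that $\|\X\|\le M\sqrt n$.

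If $|\bx_i^T\bb|\le1$ for $m$ indices, the second application gives $\|\bb\|<\rho$. This proves D1, since $2M\rho\le R$.

For D3, consider vectors $\bb_k$, at mutual distances greater than $2\rho$, with $\X\bb_k\in\F_q(\by,\by';1)$. Give each a pattern $S_k$ that records $m$ of its agreements, using $(i,1)$ for $y_i$ and $(i,2)$ for $y_i'$. Colour each pair $\{k,l\}$ by two labels:
\begin{itemize}
\item the interval containing $|S_k\cap S_l|$, in a partition of $[0,n]$ into $N$ equal intervals;
\item the interval containing $\|\bb_k-\bb_l\|^2$, in a partition of $[4\rho^2,\infty)$ into $[2\rho^{2N},\infty)$ and finitely many intervals of length at most $\rho^2/N$.
\end{itemize}
The number of colours depends only on $\gamma$ and $M$. By Ramsey's theorem there is $K=K(\gamma,M)$ such that any $K$ of these vectors include $N$ whose pairs all have the same colour. Lemma \ref{lem:peel} then gives a balanced subfamily $\bb_0,\dots,\bb_L$.

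Define $V$ on $\mathcal H$ by $Vv=\sum_kv_k\bb_k$. For a slot $u$ of row $i$,
\[
\|P_uV^T\bx_i\|^2=\min_{z\in\R}\sum_{k\in e_u}(\bx_i^T\bb_k-z)^2\le|e_u| .
\]
So $\Psi(V)\le(L+1)m\le2nL$. If the squared distances lie in the unbounded interval, then $\|V\|^2\ge\|\bb_0-\bb_1\|^2/2\ge\rho^{2N}$. Otherwise, for every unit vector $v\in\mathcal H$,
\[
\|Vv\|^2=-\frac12\sum_{k\ne l}v_kv_l\|\bb_k-\bb_l\|^2\ge2\rho^2-\frac{\rho^2}{2N}\Big(\sum_k|v_k|\Big)^2\ge\rho^2 .
\]
In both cases $\Phi(V)\ge\rho^{2L}$, which we have excluded. A maximal separated family therefore has fewer than $K$ members. The balls of radius $2M\rho$ around its fits cover $\F_q(\by,\by';1)$.

\emph{Part (b).} Apply the first assertion of Lemma \ref{lem:vol} to a Gaussian design. Outside a null set, the finitely many forms $\Psi$ used above are all positive definite. Hence there is a finite $\rho_0=\rho_0(\X)$ such that $\Psi(V)\le2nL$ implies $\|V\|\le\rho_0$ for each of them. This gives D1. It also shows that the vectors in a balanced subfamily are within $\sqrt2\rho_0$ of each other. Repeating the Ramsey argument with separation $2\rho_0$ and only the first label gives D3, with $K$ depending only on $\gamma$.

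For given $(n,p)$ only countably many forms arise as $q$ and $\gamma$ vary, so one null set serves for all. Positive definiteness is unaffected when rows are multiplied by non-zero constants. Dividing each row by its first entry and using Fubini's theorem gives the statement with an intercept.

\emph{Part (c).} Since $qn\ge p$, general position gives D1. Take $K+1$ elements of $\F_q(\by;1)$, with sets of agreement $S_0,\dots,S_K\subset\{1,\dots,n\}$. The Cauchy--Schwarz inequality gives
\[
\sum_{k\ne l}|S_k\cap S_l|\ge(K+1)^2q^2n-(K+1)n .
\]
So two of the sets share at least $q^2n-n/K\ge p$ indices. The corresponding fits differ by at most $2$ at $p$ indices, and their distance is therefore at most a constant $R(\X)$. A maximal family at mutual distances greater than $R(\X)$ has at most $K$ members, which proves D2. \hfill$\square$

\subsection{Proof of Theorem \ref{th:conv}}

Take $Q_i=\mathcal N(\bx_i^T\bb,r^2)$, give $\bmu=\X\bb$ the prior $\mathcal N(\bz,r^2I)$ on $\V$, and reveal which observations are contaminated. If fewer than $p$ are clean, some unit vector $v\in\V$ vanishes at all clean indices. The posterior of $\bmu$ is normal, and its precision form takes the value $2/r^2$ at $v$. So the posterior variance of $v^T\bmu$ is at least $r^2/2$. The posterior probability of any ball of radius $b$ then tends to zero, uniformly, as $r\to\infty$. This proves the first claim.

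If $\eps\ge1/2$, the distributions $\frac12\mathcal N(\bx_i^T\bb,1)+\frac12\mathcal N(\bx_i^T\bb',1)$ belong to (\ref{model}) for both $\bb$ and $\bb'$. It suffices to take $\|\X(\bb-\bb')\|_n>2b$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

Part (a) follows from Theorem \ref{th:conv} and the law of large numbers. Given $\eps<\eps_\delta$, choose $q\in(\delta,1-\eps)$ and $\tau\in(\max\{q,\eps\},1-\eps)$, and then $\eta$ and $\gamma$ small enough. Parts (b) and (c) follow from Theorem \ref{th:rp}, combined with parts (b) and (a) of Theorem \ref{th:des}, respectively. In both cases $K$ does not depend on $n$, so $CKe^{-cn}\to0$. For (d), take $q\in(\sqrt\delta,1-\eps)$ and use Theorem \ref{th:des}(c). \hfill$\square$

\subsection{Proof of Theorem \ref{th:blow}}

\emph{Upper bound.} Take $\eta=\Delta/3$, $q=\delta+\eta$, $\tau=\delta+2\eta$ and $\gamma=\eta/2$. Theorem \ref{th:des}(a) gives $\log A=O(1/\Delta)$, and $g\ge(2\delta-1)(1-\delta)/2$ for small $\Delta$. With $a=g/(3\log A)$, Theorem \ref{th:rp} gives $\log\Gamma=O(1/\Delta)$.

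\emph{Lower bound.} Let $h(\cdot)$ be the binary entropy in nats, and put
\[
h_0=h(\eps),\qquad r=e^{h_0/(4\Delta)},\qquad\sigma=1,\qquad Q_i=\mathcal N(\bx_i^T\bb,r^2).
\]
Let $B\in\{0,1\}^n$ indicate the outliers, let $k$ be their number, and let $\boldsymbol e=\bY-\X\bb$. Define $\theta\in(0,1/8)$ by $h(4\theta)=h_0/8$. For small $\Delta$ we have $\theta^{3/2}r\ge e^{c/\Delta}\ge1$.

Suppose that $\mathcal E(\widetilde\bb,\eps)<\theta^{3/2}r$, and put $\widetilde B_i=\mathbf 1\{|Y_i-\bx_i^T\widetilde\bb|>2\theta r\}$. A mistake at $i$ requires $|\bx_i^T(\widetilde\bb-\bb)|>\theta r$, or a clean error above $\theta r$ in absolute value, or an outlying error of at most $3\theta r$. With probability at least $3/4$, the first case occurs at most $\theta n$ times. The other two occur independently over $i$, with joint probability at most $2.4\,\theta$ for each $i$. So, uniformly in $\bb$,
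\begin{equation}\label{rec}
P(\widetilde B\text{ and }B\text{ differ in at most }4\theta n\text{ places})\ge3/4-o(1).
\end{equation}
We show that no rule achieves this.

Let the columns of $O$ be an orthonormal basis of $\V^\perp$, and let $U=O^T\bY=O^T\boldsymbol e$. Given $\X$ and $B$, the vector $U$ has the density $f_B$ of $\mathcal N(\bz,\Sigma_B)$. Here $\Sigma_B=O^TDO$, where $D$ is diagonal with entry $r^2$ at outliers and $1$ elsewhere. If $\X_c$ consists of the clean rows, Jacobi's identity for complementary minors gives
\[
\det\Sigma_B=\det D\,\frac{\det(\X^TD^{-1}\X)}{\det(\X^T\X)}\ge r^{2k}\,\frac{\det(\X_c^T\X_c)}{\det(\X^T\X)} .
\]
For a Gaussian matrix with $m\ge p$ rows, the Gram determinant is a product of $\chi^2_j$ variables, $m-p<j\le m$. Since $E|\log(\chi_j^2/j)|=O(j^{-1/2})$,
\[
\log\frac{\det(\X^T\X)}{\det(\X_c^T\X_c)}=\log\binom nk-\log\binom{n-p}k+o_P(n)\le nh_0+o_P(n).
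\]
Let $f_0$ be the density of $\mathcal N(\bz,vI)$, with $v=1-\eps+\eps r^2\le r^2$. By rotational invariance $\|U\|^2/v=n-p+o_P(n)$, while $U^T\Sigma_B^{-1}U\sim\chi^2_{n-p}$. Therefore
\[
\log\frac{f_B(U)}{f_0(U)}\le(n-p-k)\log r+\frac{nh_0}2+o_P(n)=\frac{3nh_0}4+o_P(n).
\]
Let $\pi$ be the probability function of $B$, and let $\mathcal G$ be the event
\[
f_B(U)\le e^{25nh_0/32}f_0(U),\qquad\pi(B)\le e^{-31nh_0/32}.
\]
Then $P(\mathcal G\mid\X)\to1$ in probability. A Hamming ball of radius $4\theta n$ has at most $e^{nh_0/8}$ points. Summing over it and integrating $f_0$, we find that any randomized rule based on $U$ comes within $4\theta n$ of $B$ with probability at most $P(\mathcal G^c\mid\X)+e^{-nh_0/16}$.

Finally, draw $\bb$ uniformly from a cube. The data are equivalent to $U$ and the least squares estimator $\bb_{LS}=\bb+(\X^T\X)^{-1}\X^T\boldsymbol e$. As the cube grows, with $n$ and $\X$ fixed, the total variation distance between the laws of $(\bb_{LS},U,B)$ and $(\bb,U,B)$ tends to zero. Since $\bb$ is independent of $(U,B)$, the preceding bound applies in the limit to $\widetilde B$. This contradicts (\ref{rec}) on a set of designs whose probability tends to one. \hfill$\square$

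\subsection{Proof of Theorem \ref{th:test}}

Again $g\ge16\kappa$. Note that $t_j=R\kappa^{-2}s_j\ge\sigma/\kappa$ and $t_j'=t_j/\kappa^2$.

\emph{Level.} Let $\bb=\bz$. With probability at least $1-CKe^{-cn}$, the conclusion of Lemma \ref{lem:ulln} holds at every $s_j$, and $W(\bz,t_j')\ge\oW(\bz,t_j')-\kappa$ for every $j$. Then (\ref{near}) excludes (\ref{T1}). By Lemma \ref{lem:pop}, every $\bmu\in\F_{q+\eta/2}(\bY,\bz;s_j)$ satisfies
\[
W(\bmu,t_j)\le\oW(\bmu,t_j)+2\kappa\le\oW(\bz,t_j')+4\kappa\le W(\bz,t_j')+5\kappa,
\]
which excludes (\ref{T2}).

\emph{Power.} Let $\bmu=\X\bb$ with $\|\bmu\|_n>Rs_{J+1}$. The intervals $I_j=(s_j,s_{j+1}]$ are disjoint, so some non-random $j\le J$ satisfies
\begin{equation}\label{gap}
\frac1n\sum_i\big[\mathbf 1\{|\mu_i|\in I_j\}+P(|Y_i|\in I_j)\big]\le\frac2J\le\kappa .
\end{equation}
Let $D=\{i:|\mu_i|>s_{j+1}\}$ and $d=|D|/n$. By D1, $d>1-q$. For $i\in D$, (\ref{far}) and (\ref{near}) give
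\begin{equation}\label{onD}
E\,w(Y_i/t_j')\le\eps+\kappa,\qquad E\,w((Y_i-\mu_i)/t_j)\ge1-\eps-\kappa .
\end{equation}

If $(1-\eps)d>\eps+4\kappa$, then $\oW(\bz,t_j')\le1-(1-\eps)d+\kappa<1-\eps-3\kappa$. By Hoeffding's inequality, (\ref{T1}) holds with the required probability.

Suppose instead that $(1-\eps)d\le\eps+4\kappa$, so that $\eps d\le\eps^2/(1-\eps)+4\kappa$. An index with $\min\{|Y_i-\mu_i|,|\mu_i|\}>s_j$ has $|\mu_i|\in I_j$, or is an outlier in $D$, or has a clean error larger than $s_j$ in absolute value. The expected fraction of such indices is at most $\eps d+2\kappa$. With the required probability, their actual fraction is at most
\[
\frac{\eps^2}{1-\eps}+7\kappa\le1-q-\frac\eta2,
\]
and then $\bmu\in\F_{q+\eta/2}(\bY,\bz;s_j)$.

It remains to compare the weights. Let $|\mu_i|\le s_j$. If $|Y_i|\le s_j$, then $w((Y_i-\mu_i)/t_j)\ge1-\kappa$. If $|Y_i|>s_{j+1}$, then $w(Y_i/t_j')\le\kappa$. In either case $w((Y_i-\mu_i)/t_j)-w(Y_i/t_j')\ge-\kappa$. The remaining cases outside $D$ cost at most $\kappa$ in total, by (\ref{gap}). Together with (\ref{onD}), this gives
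\[
\oW(\bmu,t_j)-\oW(\bz,t_j')\ge(1-2\eps)d-3\kappa\ge g-3\kappa\ge13\kappa .
\]
By Hoeffding's inequality, $W(\bmu,t_j)-W(\bz,t_j')\ge11\kappa$ with the required probability, so (\ref{T2}) holds. \hfill$\square$

\end{document}
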